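# Worst-Case Volatility of Stable Power Markets under Ex-post Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Roozbehani, Dahleh and Mitter bounded the volatility of a real-time electricity market through the factor $1/(1-\theta)$, where $\theta<1$ is the maximal relative price-elasticity. This paper determines how far such a bound extends to their single-bus model of ex-post pricing, in which each consumer acts on a private price forecast. Volatility is total variation, and we study the worst-case ratio of closed-loop to open-loop volatility of supply. If every forecast lies in the range of the last $n$ prices, the ratio is at most $1+n\theta/(1-\theta)$, and for odd $n$ this cannot be improved. A nonnegative weighted average shared by all consumers retains the bound $1/(1-\theta)$, in every market and under every delay, if and only if its generating polynomial has only real roots. Finally, for quadratic cost, additive disturbances, $\theta\le1/2$, and simple moving averages of different lengths up to $n$, the worst-case ratio has order $1+\theta^2n$, up to powers of $\log(2+\theta^2n)$. A stable market with arbitrarily small relative elasticity can therefore amplify volatility by an arbitrarily large factor.

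**Index Terms**—Real-Time Pricing, Volatility, Lower Bounds, Total Positivity.

## I. Introduction

Under ex-post pricing, the price of electricity is announced after the electricity has been used. Consumers must act on forecasts, and their forecasting rules become part of the market's feedback loop. The operator neither chooses nor observes these rules. It is therefore important to know which guarantees follow from the supply and demand curves alone.

Roozbehani, Dahleh and Mitter [1] summarize these curves by the Maximal Relative Price-Elasticity (MRPE) $\theta$. They measure volatility by summing absolute increments, and compare closed-loop with open-loop markets through the Relative Volatility Ratio (RVR). When the forecast is the last price, $\theta<1$ ensures stability, and their contraction estimate [1, Lemma 2] bounds the RVR of supply by $1/(1-\theta)$. For longer memory, [1, Theorem 2] requires a stronger, lag-by-lag derivative condition, and [1, Corollary 7] states a volatility bound $C/(1-\theta)$ with an unspecified $C$. They also suggest that consumer-specific forecasts may produce more complicated outcomes.

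Related work on memory in such loops mainly concerns stability. It covers dynamic consumption models [2], cobweb markets with price forecasting [3], optimal weights for local stabilization [4], and moving-average iterations of linear maps [5]. Amplification has been observed in simulations of synchronized flexible loads [6] and of heterogeneous nonlinear traders [7]. To our knowledge, the worst-case RVR of the nonlinear model has not been determined.

We obtain three results, for markets with MRPE at most $\theta<1$ on the relevant price interval.

1. For forecasts in the range of the last $n$ prices, the RVR is at most $1+n\theta/(1-\theta)$. For odd $n$, a single consumer who mixes two past prices approaches this value.
2. A nonnegative weighted average shared by all consumers retains the bound $1/(1-\theta)$, for all markets and delays, exactly when its polynomial is real-rooted.
3. For quadratic cost, additive disturbances, $\theta\le1/2$, and moving averages of lengths at most $n$, the worst RVR has order $1+\theta^2n$ up to logarithmic factors. In this class, the worst RVR stays bounded if and only if $\theta=O(n^{-1/2})$.

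The third effect requires both heterogeneity and nonlinearity. It disappears under a representative-agent reduction and under linearization.

We use two established ideas. The first proof propagates upper and lower envelopes, as in monotone small-gain arguments [8]. The link between real roots and sign changes belongs to the theory of variation-diminishing transformations [9], [10]; see [11] for a systems treatment. The sufficiency half of the second result follows directly from that theory. Our contribution there is the closed-loop converse.

Section II fixes definitions and Section III describes the model. Section IV contains the theorems and proofs. Section V discusses their scope, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

For a real number $a$, let $a^\pm=\max\{\pm a,0\}$. For a signal $h:\mathbb Z\to\mathbb R$, let $\Delta h(t)=h(t)-h(t-1)$. *Step $t$* is the transition from time $t$ to time $t+1$. The *oscillation* of a function on a set is its maximum minus its minimum there.

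### B. Basic Definitions

**Definition 1.** Following [1], the *incremental aggregate volatility* (IAV) and *incremental mean volatility* (IMV) of $h$ are
$$\mathcal V(h)=\sum_{t\in\mathbb Z}|\Delta h(t)|,\qquad \overline{\mathcal V}(h)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|\Delta h(t)|.$$
A *transient* is a signal that equals a single constant outside a finite set of times.

### C. Market Structure

Prices lie in a compact interval $I\subset(0,\infty)$. The supply function $s$ and the finitely many demand functions $d_j$, $j\in D$, are positive and continuously differentiable on $I$, with $s'>0$ and $d_j'<0$. They are the inverses of the marginal cost and marginal value functions. *Quadratic cost* means $s(\lambda)=\lambda$, in suitable units. Let $d=\sum_jd_j$.

**Definition 2.** A *scale* is a continuously differentiable function $\rho$ on $(0,\infty)$ with $\rho'>0$. The MRPE in scale $\rho$ is
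$$\theta_\rho=\max_{\lambda\in I}\frac{|(\rho\circ d)'(\lambda)|}{(\rho\circ s)'(\lambda)}.$$

For $\rho'(q)=q^{-l}$, this is the quantity $\theta^*(l)$ of [1], restricted to $I$. In particular, $\rho=\log$ gives the ratio of ordinary elasticities, and $\rho=\mathrm{id}$ gives the ratio of slopes.

## III. Dynamic Model of Ex-post Pricing

### A. Price Dynamics

Consumer $j$ acts on a forecast $y_j(t)=\phi_j(\lambda(t-1),\dots,\lambda(t-n))$. The price then matches supply to realized demand:
$$x(t):=\rho\big(s(\lambda(t))\big)=\rho\Big(\sum_{j\in D}d_j(y_j(t))\Big)+u(t).\tag{1}$$
This is the model of [1, Section III-B] with a demand disturbance $u$. The disturbance is additive for $\rho=\mathrm{id}$ and multiplicative for $\rho=\log$. Every price path in $I$ solves (1) for exactly one $u$.

We call $\phi_j$ an *averaging predictor of memory $n$* if its value always lies between its smallest and largest arguments. A *linear predictor* has the form
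$$y(t)=\sum_{k=1}^n\alpha_k\lambda(t-k),\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1,$$
and is identified with the polynomial $\alpha(z)=\sum_k\alpha_kz^k$. Delaying it by $\tau$ periods gives $z^\tau\alpha(z)$. The *moving average of length $m$* is $(z+\dots+z^m)/m$.

### B. The Volatility Gain

Under a fixed retail price, $x-u$ is constant. The open-loop volatility is thus $\mathcal V(u)$, and the RVR is $\mathcal V(x)/\mathcal V(u)$.

**Definition 3.** The *volatility gain* $\Gamma_\rho$ of a market is the least constant such that $\mathcal V(x)\le\Gamma_\rho\mathcal V(u)$ for every transient price path in $I$.

*Remark 1.* For averaging predictors, $\Gamma_\rho$ is also the least constant with $\overline{\mathcal V}(x)\le\Gamma_\rho\overline{\mathcal V}(u)$ along all trajectories in $I$. Indeed, making the price constant outside $[-n,T]$ gives a transient whose disturbance has variation $\sum_{t=1}^T|\Delta u(t)|+O(1)$ as $T\to\infty$. Conversely, a transient can be repeated periodically with long pauses. The theorems below therefore hold for both IAV and IMV.

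### C. Constructing Markets

It is convenient to build examples from piecewise linear curves. A *$\theta$-template* consists of:

- continuous piecewise linear functions $\tilde s,\tilde d_j$ on $\mathbb R$ such that $\tilde s$, each $-\tilde d_j$, and $\theta\tilde s+\sum_j\tilde d_j$ are nondecreasing;
- linear predictors and a real transient $p$, with resulting forecasts $y_j$.

Write $\tilde x=\tilde s(p)$ and $\tilde u=\tilde x-\sum_j\tilde d_j(y_j)$.

**Lemma 1.** *Let $\theta>0$ and $\gamma\ge0$. If a $\theta$-template has $\mathcal V(\tilde x)>\gamma\mathcal V(\tilde u)$, then for every scale $\rho$ there is a market with the same predictors, $\theta_\rho\le\theta$, and $\Gamma_\rho>\gamma$. If $\tilde s$ is the identity, this market has quadratic cost.*

*Proof.* The strict inequality involves finitely many function values, so it survives small locally uniform perturbations. Convolve all the functions with a narrow, smooth, even probability density. Add $\eta p$ to $\tilde s(p)$ unless $\tilde s$ is the identity, and replace $\tilde d_j(p)$ by $(1-\eta)\tilde d_j(p)-\eta^3p$. For small $\eta>0$ we obtain $\tilde s'\ge\eta$, $\tilde d_j'<0$, and $\sum_j|\tilde d_j'|\le\theta_1\tilde s'$ with $\theta_1<\theta$.

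On the interval spanned by the transient, set
$$\lambda=1+\varepsilon p,\qquad s(\lambda)=1+\varepsilon\tilde s(p),\qquad d_j(\lambda)=|D|^{-1}+\varepsilon\tilde d_j(p).$$
As $\varepsilon\to0$, we have $\theta_\rho\le\theta_1+o(1)$, while $\mathcal V(x)/\varepsilon\to\rho'(1)\mathcal V(\tilde x)$ and $\mathcal V(u)/\varepsilon\to\rho'(1)\mathcal V(\tilde u)$. ∎

## IV. Theoretical Framework

### A. Arbitrary Averaging Predictors

**Theorem 1.** *Let $0<\theta<1$, and let $\rho$ be any scale.*

*(i) Every market with $\theta_\rho\le\theta$ and averaging predictors of memory $n$ satisfies*
$$\Gamma_\rho\le1+\frac{n\theta}{1-\theta}.\tag{2}$$

*(ii) For odd $n$, the right side of (2) is the supremum of $\Gamma_\rho$ over these markets. It is approached with one consumer and predictors $\beta z+(1-\beta)z^n$, $0<\beta<1$.*

*Proof of (i).* Put $g=\rho\circ s$, $f=\rho\circ d$ and $h=f-g$. For any prices $p,q$, we have $f(p)-f(q)=-\vartheta\,(g(p)-g(q))$ with $\vartheta\in[0,\theta]$. Hence $h$ is decreasing, and
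$$|f(p)-f(q)|\le\tfrac{\theta}{1+\theta}|h(p)-h(q)|,\qquad|g(p)-g(q)|\le|h(p)-h(q)|.\tag{3}$$

Fix a transient. By the intermediate value theorem, $\sum_jd_j(y_j(t))=d(\bar y(t))$ for some $\bar y(t)$ in the interval spanned by the last $n$ prices. Thus $x(t)=f(\bar y(t))+u(t)$. Define
$$E_k(t)=h(\lambda(t-k))+u(t),\qquad e(t)=E_0(t).$$
Then $e(t)=f(\lambda(t))-f(\bar y(t))$ and $h(\bar y(t))+u(t)=g(\lambda(t))-g(\bar y(t))$. Since $h$ is monotone, it follows that
$$e(t)^\pm\le\theta\max_{1\le k\le n}E_k(t)^\mp.\tag{4}$$

We bound these residuals by superposing envelopes of step responses. For $i\ge0$ let
$$A(i)=\theta^{2\lfloor(i+n)/(2n)\rfloor},\qquad B(i)=\theta^{2\lfloor i/(2n)\rfloor+1}.$$
Both sequences are nonincreasing, $A(i)=1$ for $i<n$, and
$$\theta A(i)=B(i+n),\qquad\theta B(i)=A(i+n),\qquad\sum_{i\ge0}\big(A(i)+B(i)\big)=n\frac{1+\theta}{1-\theta}.$$
Set
$$H_\pm(t)=\sum_{i\ge0}\big[A(i)\,\Delta u(t-i)^\pm+B(i)\,\Delta u(t-i)^\mp\big].$$

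Suppose that $0\le k\le n$ and $e(t-k)^\pm\le\theta H_\mp(t-k)$. Since $E_k(t)=e(t-k)+\sum_{i=0}^{k-1}\Delta u(t-i)$,
$$\begin{aligned}E_k(t)^\pm&\le\sum_{i=0}^{k-1}\Delta u(t-i)^\pm+\sum_{i\ge k}\big[A(i-k+n)\Delta u(t-i)^\pm+B(i-k+n)\Delta u(t-i)^\mp\big]\\&\le H_\pm(t).\end{aligned}\tag{5}$$
We have $e(t)=0$ for all sufficiently early $t$. By (4), (5) and induction, $e(t)^\pm\le\theta H_\mp(t)$ for all $t$. So (5) holds for all $t$ and all $0\le k\le n$.

Let $\Omega(t)$ be the oscillation of $h\circ\lambda$ on $[t-n,t]$. By (5), $\Omega(t)\le H_+(t)+H_-(t)$, and therefore
$$\sum_t\Omega(t)\le n\frac{1+\theta}{1-\theta}\,\mathcal V(u).\tag{6}$$
Both $\bar y(t)$ and $\bar y(t+1)$ lie in the interval spanned by $\lambda(t-n),\dots,\lambda(t)$. By (3),
$$|\Delta x(t+1)|\le|\Delta u(t+1)|+\tfrac\theta{1+\theta}\,\Omega(t).$$
Summing and using (6) proves (2). ∎

*Proof of (ii).* Take $\tilde s(p)=\max\{-1,\min\{p,1\}\}$ and $\tilde d=-\theta\tilde s$. Let
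$$a=\frac1{1+2\theta},\qquad q_0=-a,\qquad q_{k+1}=(1+\theta)a-\theta q_k.$$
Then $q_1=1$, $q_k\in[-a,1]$, $q_k\to a$, and $|q_{k+1}-q_k|=(1+a)\theta^k$.

Fix $K\ge2$. Set $\tilde x(t)=-a$ for $t<0$ and $\tilde x(t)=a$ for $t\ge Kn$. For $0\le k<K$ and $0\le i<n$, set
$$\tilde x(kn+i)=\begin{cases}q_{k+1},&i\text{ even},\\ q_{k+2},&i\text{ odd}.\end{cases}$$
Let $p(t)=\tilde x(t)$, except that $p(t)=2/\beta$ at $t=0,2,\dots,n-1$. Then $\tilde s(p)=\tilde x$.

For odd $t\in[1,n]$ the forecast is at least $2-a$, so $\tilde s(y(t))=1$. At all other times, $\tilde s(y(t))\to\tilde x(t-n)$ as $\beta\to0$. The limit of $\tilde u=\tilde x+\theta\tilde s(y)$ is therefore $-(1+\theta)a$ for $t<0$ and $(1+\theta)a$ for $t\ge0$, apart from errors $O(\theta^K)$ at the $n$ times in $[Kn,Kn+n)$. Its variation tends to $2(1+\theta)a=1+a$ as $K\to\infty$.

The signal $\tilde x$ first jumps by $1+a$. Since $n$ is odd, it then makes $n$ jumps of size $(1+a)\theta^{k+1}$ for each $k=0,\dots,K-2$. Its variation tends to $(1+a)(1+n\theta/(1-\theta))$.

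To obtain a transient, wait and then append the negative of the price path. This doubles both variations because $\tilde s$ is odd. Lemma 1 completes the proof. ∎

*Remark 2.* Stability and amplitude bounds do not detect this effect. For constant $u$, (4) gives $|e(t)|\le\theta\max_{1\le k\le n}|e(t-k)|$, so every trajectory in $I$ converges to the equilibrium. If $|u|\le\kappa$, then $S=\limsup x-\liminf x$ satisfies $S\le\theta S+2\kappa$. The bound $\overline{\mathcal V}(x)\le2\kappa/(1-\theta)$ of [1, Theorem 3] thus persists for every $n$.

### B. Predictors That Retain the Factor $1/(1-\theta)$

**Theorem 2.** *Let $0<\theta<1$, and let $\rho$ be any scale.*

*(i) Suppose that $\theta_\rho\le\theta$ and that all predictors are linear with only real roots. If $\rho=\mathrm{id}$, or if all consumers use the same predictor, then $\Gamma_\rho\le1/(1-\theta)$.*

*(ii) Suppose that a linear predictor $\alpha$ has a root $re^{i\omega}$ with $r>0$ and $0<\omega<\pi$. For every $\gamma<1+\pi\theta/\omega$, there are a delay $\tau$ and a one-consumer market with predictor $z^\tau\alpha(z)$ such that $\theta_\rho\le\theta$ and $\Gamma_\rho>\gamma$.*

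*Proof of (i).* A real-rooted predictor is a product of a power of $z$ and factors $1-\beta+\beta z$ with $0<\beta<1$. Let $\psi$ be monotone. Inserting $(1-\beta)\lambda(t)+\beta\lambda(t-1)$ between $\lambda(t-1)$ and $\lambda(t)$ leaves the variation of $\psi(\lambda)$ unchanged. Deleting the original terms cannot increase it. Applying this factor by factor gives $\mathcal V(\psi(y_j))\le\mathcal V(\psi(\lambda))$.

For $\rho=\mathrm{id}$, since all $d_j$ are decreasing,
$$\mathcal V\Big(\sum_jd_j(y_j)\Big)\le\sum_j\mathcal V(d_j(\lambda))=\mathcal V(d(\lambda))\le\theta\mathcal V(x).$$
For a common predictor, take $\psi=\rho\circ d$ instead. In both cases $\mathcal V(x)\le\mathcal V(u)+\theta\mathcal V(x)$. ∎

*Proof of (ii).* Let $n=\deg\alpha$ and $N>n$. Choose $b>0$ with $\alpha(-b)\ne0$, and $\varphi$ with $\cos(\omega t+\varphi)\ne0$ for all integers $t$. Define
$$v(t)=r^{-t}\cos(\omega t+\varphi)+\eta(-b)^{-t},\qquad1\le t\le N,$$
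where $\eta>0$ is so small that $v(t)$ has the sign of the cosine. At all other times let $v$ equal a positive constant $P$ exceeding these values.

The signal $w(t)=\sum_k\alpha_kv(t-k)$ equals $\eta\,\alpha(-b)(-b)^{-t}$ on $[n+1,N+1]$, and equals $P$ outside $[2,N+n]$. Let $\chi$ be a ramp that vanishes on $(-\infty,0]$ and equals $1$ at and above the least positive value taken by $v$ or $w$. Counting sign changes gives
$$\mathcal V(\chi(v))\le\omega N/\pi+3,\qquad\mathcal V(\chi(w))\ge N-n.\tag{7}$$

Put $\tau=N+n$ and $\zeta(t)=1-\chi(w(t-\tau))\in\{0,1\}$. Consider the template
$$\tilde s(q)=\chi(q)+\theta\min\{(q-P)^+,1\},\qquad\tilde d=-\theta\chi,\qquad p=v+\zeta.$$
Since $\zeta(t)=0$ for $t\le\tau+1$, we have $v=P$ wherever $\zeta\neq0$. Hence $\tilde x=\chi(v)+\theta\zeta$, and the two terms jump at different times.

The forecast is $y(t)=w(t-\tau)+\sum_k\alpha_k\zeta(t-\tau-k)$. The last sum is nonnegative, and it is nonzero only when $w(t-\tau)=P$. Thus $\chi(y)=1-\zeta$ and $\tilde u=\chi(v)+\theta$. Consequently,
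$$\mathcal V(\tilde u)=\mathcal V(\chi(v)),\qquad\mathcal V(\tilde x)=\mathcal V(\tilde u)+\theta\,\mathcal V(\chi(w)).$$
By (7), Lemma 1 applies for large $N$. ∎

**Corollary 1.** *Fix a scale $\rho$. A linear predictor $\alpha$ is real-rooted if and only if $\Gamma_\rho\le1/(1-\theta_\rho)$ in every market with $\theta_\rho<1$ whose consumers all use $\alpha$ with an arbitrary common delay.*

*Proof.* Apply Theorem 2, noting that $1+\pi\theta/\omega>1/(1-\theta)$ when $0<\theta<1-\omega/\pi$. ∎

*Remark 3.* The proof of (i) extends to exponential smoothing, $y(t+1)=(1-\beta)y(t)+\beta\lambda(t)$ with $0<\beta\le1$, started at rest. Put $F(t)=|\psi(\lambda(t-1))-\psi(y(t))|$. Since $y(t+1)$ lies between $y(t)$ and $\lambda(t)$,
$$|\psi(y(t+1))-\psi(y(t))|+F(t+1)\le|\psi(\lambda(t))-\psi(\lambda(t-1))|+F(t).$$
Summation gives $\mathcal V(\psi(y))\le\mathcal V(\psi(\lambda))$.

### C. Quadratic Cost and Moving Averages

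The preceding examples use sharply curved supply functions. Now let the cost be quadratic and $\rho=\mathrm{id}$, so that $x=\lambda$. Every linear predictor satisfies $\mathcal V(y)\le\mathcal V(\lambda)$. The gain is therefore at most $1/(1-\theta)$ if the consumers share one linear predictor, or if they use different ones but have affine demands. Without these restrictions, even moving averages allow unbounded amplification.

**Theorem 3.** *Let $G(\theta,n)$ be the supremum of $\Gamma_{\mathrm{id}}$ over markets with quadratic cost and $\theta_{\mathrm{id}}\le\theta$ in which each consumer uses a moving average of length at most $n$. There are absolute constants $c,C>0$ such that, for all $0<\theta\le1/2$ and $n\ge1$, with $\Lambda=\theta^2n$,*
$$\frac{c\,(1+\Lambda)}{\log^7(2+\Lambda)}\le G(\theta,n)\le C\,(1+\Lambda)\log^2(2+\Lambda).\tag{8}$$
*The lower bound also holds with $\mathrm{id}$ replaced by any scale $\rho$.*

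The proof rests on two lemmas. For the first, merge all consumers with window length $m$ into one, with demand $d_m$ and forecast $y_m$. For a transient $\lambda$, let $W_M$ be the sum over $t$ of its oscillation on $[t-M,t]$. Then $W_M$ is nondecreasing in $M$, $W_{2M}\le2W_M$, and $W_M\le M\mathcal V(\lambda)$.

**Lemma 2.** *In the markets of Theorem 3, for $M=1,2,4,\dots$,*
$$\sum_{M/2<m\le M}\mathcal V(d_m(y_m))\le8\theta\sqrt{W_M\,\mathcal V(\lambda)}.$$

*Proof.* Consider the block of steps $b,\dots,b+M-1$. Let $O_b$ and $R_b$ be the oscillation and variation of $\lambda$ on $[b-M,b+M-1]$. We may assume $O_b>0$. Let $\mu_m$ be the oscillation of $d_m$ on the interval spanned by these prices, so that $\sum_m\mu_m\le\theta O_b$.

At step $t$, the forecast $y_m$ moves by $v_m(t)/m$, where $v_m(t)=\lambda(t)-\lambda(t-m)$. Fix $\delta>0$. Partition the block greedily into maximal runs on which either $v_m\ge-\delta$ throughout or $v_m\le\delta$ throughout. Each run but the last, extended by one step, carries variation of $v_m$ greater than $2\delta$. The variation of $v_m$ on the block is at most $2R_b$, so there are at most $1+R_b/\delta$ runs.

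On a run, $y_m$ moves against one fixed direction by at most $\delta/m$ per step. The variation of $d_m(y_m)$ on the run is thus at most $\mu_m$ plus $2\theta\delta/m$ per step. Since $\sum_{M/2<m\le M}1/m\le1$, the total over all runs and all these $m$ is at most
$$\theta\,(O_b+O_bR_b/\delta+2M\delta).$$
With $\delta=\sqrt{O_bR_b/M}$ and $O_b\le R_b$, this is at most $4\theta\sqrt{MO_bR_b}$.

Now sum over all $b\in\mathbb Z$. Each step is counted $M$ times, $\sum_bO_b\le2W_M$, and $\sum_bR_b\le2M\mathcal V(\lambda)$. The Cauchy–Schwarz inequality gives the claim. ∎

The second lemma lets a population convert a past price oscillation into a new one of nearly the same amplitude and 17 times the frequency.

Let $w$ be the $1$-periodic function with $w(0)=0$ whose derivative is continuous, equals $1$ on $[-\frac18,\frac18]$ and $-1$ on $[\frac38,\frac58]$, and is affine in between. Then $|w|\le\frac3{16}$, and $|w|\ge\frac18$ outside the linear pieces. For $\delta>0$ and odd $Q\ge9$, the *$(\delta,Q)$-wave* is the pair
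$$\sigma(t)=\delta Q\,w(t/Q),\qquad\nu(t)=\sigma(t+1)-\sigma(t).$$
The sequence $\nu$ has period $Q$, maximum $\delta$ and minimum $-\delta$, and satisfies $|\Delta\nu|\le8\delta/Q$.

**Lemma 3.** *Let $Q\ge9$ be odd, $P=17Q$, $\delta>0$ and $0<\varepsilon<1$. Let $(\sigma,\nu)$ be the $(\delta,P)$-wave and $(\hat\sigma,\hat\nu)$ the $((1-\varepsilon)\delta,Q)$-wave. Put $\xi_m(t)=\hat\sigma(t)-\sigma(t-m)$. There are continuous piecewise linear functions $\psi_m=\psi_{m+Q}$, with $0\le\psi_m'\le256/(\varepsilon Q^2)$ and $\psi_m'=0$ outside $[-\delta Q,\delta Q]$, such that*
$$\hat\nu(t)+\sum_{m=0}^{P-1}\psi_m(\xi_m(t))\quad\text{is independent of }t\in\mathbb Z.\tag{9}$$

*Proof.* Call a pair $(a,b)$ of residues modulo $Q$ *admissible* if $\hat\nu(a)\ge0$ or $\hat\nu(b)\le0$. We first construct, for each such pair, a response that rises at steps congruent to $a$ and falls at steps congruent to $b$.

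For integers $i_1,i_2$, define
$$\begin{aligned}J_1&=\big[\hat\sigma(a)+\delta(i_1-\tfrac12),\ \hat\sigma(a+1)+\delta(i_1+\tfrac12)\big],\\ J_2&=\big[\hat\sigma(b+1)-\delta(i_2+1),\ \hat\sigma(b)-\delta i_2\big].\end{aligned}$$
Their lengths are $\delta+\hat\nu(a)$ and $\delta-\hat\nu(b)$. Both are at least $\varepsilon\delta$, and one is at least $\delta$. The length of $J_1\cap J_2$ depends only on $j=i_1+i_2$.

Translates by $\delta\mathbb Z$ of an interval of length $\delta$ tile the line, and two tiles suffice to cover any interval of length $\varepsilon\delta$. Hence some $j$ gives $|J_1\cap J_2|\ge\varepsilon\delta/2$. Since $|\hat\sigma|\le3\delta Q/16$, this $j$ satisfies $|j|\le3Q/8+3/2\le Q$.

As $Q$ is odd, we can choose $|i_1|\le(Q-1)/2$ with
$$2i_1\equiv j+a-b-(P-1)/2\pmod Q.$$
Put $i_2=j-i_1$, and let $r=r(a,b)\in[0,Q)$ be congruent to $b-i_2$. The times
$$t_1=r+(P-1)/2+i_1,\qquad t_2=r+i_2$$
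are congruent to $a$ and $b$, respectively. Since $|i_1|,|i_2|\le3Q/2$, steps $t_1-r$ and $t_2-r$ lie in the falling and rising linear pieces of $\sigma$. Thus $\xi_r$ traverses $J_1$ upward at step $t_1$ and $J_2$ downward at step $t_2$. Set $J_{ab}=J_1\cap J_2$, and note that $J_{ab}\subset J_1\subset[-\delta Q,\delta Q]$.

No other step of $\xi_r$, modulo $P$, meets the interior of $J_{ab}$. Indeed, $\xi_r$ is strictly monotone along each linear piece of $\sigma(\cdot-r)$, because $|\hat\nu|<\delta$. At a step not contained in a linear piece, both endpoint values have the same sign and modulus at least $\delta(P/8-1-3Q/16)>\delta Q$. In particular, distinct pairs with the same $r$ have intervals $J_{ab}$ with disjoint interiors.

Let $\chi_{ab}$ be the ramp rising from $0$ to $1$ across $J_{ab}$, and put
$$F_{ab}(t)=\sum_{\substack{0\le m<P\\ m\equiv r\ (\mathrm{mod}\ Q)}}\chi_{ab}(\xi_m(t))=\sum_{i=0}^{16}\chi_{ab}(\xi_r(t+iQ)).$$
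The second equality uses $\xi_{r-iQ}(t)=\xi_r(t+iQ)$ and $\xi_{m+P}=\xi_m$. With congruences modulo $Q$, we obtain
$$F_{ab}(t+1)-F_{ab}(t)=\mathbf 1[t\equiv a]-\mathbf 1[t\equiv b].\tag{10}$$

It remains to choose weights. Split $\hat\nu=\hat\nu_1+\hat\nu_2$, with $\hat\nu_1=\max\{\hat\nu,0\}$ and $\hat\nu_2=\min\{\hat\nu,0\}$. Let $e_i(t)=\hat\nu_i(t+1)-\hat\nu_i(t)$. Over one period,
$$S_i:=\sum_te_i(t)^+=\sum_te_i(t)^-\ge(1-\varepsilon)\delta,\qquad|e_i|\le8(1-\varepsilon)\delta/Q.$$
Define
$$c_{ab}=\sum_{i=1}^2\frac{e_i(a)^-\,e_i(b)^+}{S_i}\le\frac{128\,\delta}{Q^2}.$$
If $e_1(a)<0$ then $\hat\nu(a)>0$, and if $e_2(b)>0$ then $\hat\nu(b)<0$. So only admissible pairs have positive weight. By (10), the increment of $\sum_{a,b}c_{ab}F_{ab}$ at step $t$ is
$$\sum_i\big(e_i(t)^--e_i(t)^+\big)=\hat\nu(t)-\hat\nu(t+1).$$
Hence $\psi_r=\sum_{r(a,b)=r}c_{ab}\chi_{ab}$, extended periodically in $r$, satisfies (9). Its ramps do not overlap, so its slope is at most $(128\delta/Q^2)\cdot2/(\varepsilon\delta)$. ∎

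*Proof of Theorem 3, upper bound.* Write $R=\mathcal V(\lambda)$ and $U=\mathcal V(u)$. By (1) and Lemma 2,
$$R\le U+\sum_M8\theta\sqrt{W_MR},$$
where $M$ runs over the powers of two below $2n$. Since $W_M\le MR$, the terms with $\theta\sqrt M\le1/56$ total at most $8R/(56(1-2^{-1/2}))\le R/2$.

There remain $\ell=O(\log(2+\Lambda))$ terms. For these, (3), (6) and $\theta\le1/2$ give $W_M\le2W_n\le6nU$. Thus
$$R\le2U+16\ell\sqrt{6\Lambda UR}\le2U+R/2+768\,\ell^2\Lambda U,$$
and $R\le(4+1536\,\ell^2\Lambda)U$. ∎

*Proof of Theorem 3, lower bound.* We build a template with $\tilde s=\mathrm{id}$ that applies Lemma 3 in $L\ge2$ successive stages. Put $C_1=3\cdot17\cdot256$, and let $Q_L$ be the least odd integer that is at least $2C_1L^2/\theta$. For $0\le k\le L$, set
$$Q_k=17^{L-k}Q_L,\qquad\delta_k=\Big(1-\frac1L\Big)^k\frac{\theta}{16C_1L^2},\qquad N=\lceil1/\theta\rceil Q_0,\qquad T=2LN.$$
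Then $\delta_L\ge\delta_0/4$. Let $(\sigma_k,\nu_k)$ be the $(\delta_k,Q_k)$-wave.

*1) The price path.* For $0\le k\le L$, define the zone
$$Z_k=[\,kT-(L+1-k)N,\ kT\,),$$
and let $p=\nu_k$ on $Z_k$. The gap between $Z_{k-1}$ and $Z_k$ is called *pulse $k$*. It has length $B_k=(L-1+k)N$, and we set $p=k$ there. After $Z_L$ comes pulse $L+1$, of length $T+N$, on which $p=L+1$. At all other times $p=0$.

We use the windows $T\le m<T+N$. If $k\ge1$ and $t$ lies in the closure $\bar Z_k$, then $t-m\in\bar Z_{k-1}$. All zone endpoints are multiples of $N$, where every $\sigma_k$ vanishes. Therefore
$$m\,y_m(t)=kB_k+\sigma_k(t)-\sigma_{k-1}(t-m),\qquad t\in\bar Z_k.\tag{11}$$
In particular, on $\bar Z_k$ all forecasts lie in
$$I_k=\Big[\frac{kB_k-N/2}{T+N},\ \frac{kB_k+N/2}{T}\Big].$$
The intervals $I_1,\dots,I_L$ lie in $[1/4,L]$ and are disjoint. Indeed, $\max I_k<\min I_{k+1}$ reduces to $k(L-1+k)+\frac12<2L(L+2k-1)$, which holds for $1\le k\le L$. For $t\le0$, all forecasts are below $1/4$.

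*2) The consumers.* For $1\le k\le L$, let $\psi^k_m$ be given by Lemma 3 with $Q=Q_k$, $\delta=\delta_{k-1}$ and $\varepsilon=1/L$. Consumer $(k,m)$ uses window $m$ and has demand
$$\tilde d_{k,m}(y)=-\frac{Q_{k-1}}N\,\psi_m^k(my-kB_k).$$
Since $m\le3LN$, its slope has modulus at most $C_1L^2/Q_k$. The slope vanishes outside the band $|my-kB_k|\le\delta_0Q_k$, which lies in $I_k$.

A price $y\ge1/4$ belongs to bands of at most one stage $k$, and to at most $1+8\delta_0Q_k$ of them. Hence
$$\sum_{k,m}|\tilde d_{k,m}'(y)|\le C_1L^2(1/Q_L+8\delta_0)\le\theta,$$
and we have a $\theta$-template.

*3) The disturbance.* On $\bar Z_k$, $k\ge1$, only the demands of stage $k$ vary. The windows form $N/Q_{k-1}$ complete residue systems modulo $Q_{k-1}$. By (9) and (11), total demand on $\bar Z_k$ equals $\nu_k(t)$ plus a constant. Thus $\tilde u$ is constant on $Z_k$, and it changes by at most $L+2$ at the step leaving $Z_k$.

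On the remaining steps we bound price and demand separately. Within $Z_0$, the price varies by at most $8(L+1)N\delta_0/Q_0\le1$. It makes $L+3$ further jumps, each of size at most $L+2$.

During a pulse the price is at its running maximum, so every forecast is nondecreasing. After the last pulse every forecast is nonincreasing. Outside $Z_k$, the demand of consumer $(k,m)$ therefore moves only during pulse $k$, pulse $k+1$ and the final descent, and it is monotone in each. These movements total at most $3\theta L$ over all consumers. Altogether,
$$\mathcal V(\tilde u)\le(2L+3)(L+2)+1+3\theta L\le8L^2.$$

*4) The gain.* The zone $Z_L$ contains $17^L\lceil1/\theta\rceil$ periods of $\nu_L$, each with variation at least $2\delta_L\ge\delta_0/2$. Hence $\mathcal V(p)\ge17^L/(32C_1L^2)$. All windows are shorter than
$$T+N\le18C_1L^3\,17^L/\theta^2.$$
By Lemma 1, in every scale, the supremum of the gain is at least $17^L/(256C_1L^4)$ whenever $18C_1L^317^L\le\Lambda$.

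Take the largest such $L\ge2$. Then $L\le\log\Lambda$ and $17^L\ge c'\Lambda/L^3$ for an absolute $c'>0$, which proves the lower bound in (8). If no such $L$ exists, then $\Lambda$ is bounded by an absolute constant. In that case the template with $\tilde d=0$ shows that the supremum is at least $1$, which suffices. ∎

## V. Discussion

The MRPE controls the amplitude of the market's response to a disturbance, regardless of memory (Remark 2). Incremental volatility also counts how often the response reverses direction, and this depends on the predictors. Our examples do not contradict the amplitude bound of [1]. They show that no function of the MRPE alone bounds the RVR under ex-post pricing.

Averaging over a longer history need not help. The moving average of length $m\ge3$ has a root of argument $2\pi/m$. By Theorem 2, its delayed versions allow gains arbitrarily close to or above $1+m\theta/2$. Under additive disturbances, binomial weights and exponential smoothing keep the ratio at most $1/(1-\theta)$, for any memory and any mixture of consumers. Moreover, little heterogeneity is needed in Theorem 3: all windows in the construction agree within a factor $1+1/(2L)$.

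These are worst-case statements. The curves and disturbances are chosen together, the delay in Theorem 2 may be long, and the constants in Theorem 3 are too large to give predictions for an actual grid.

## VI. Numerical Example

Take $\theta=1/2$ and $n=5$ in the template of Theorem 1, in the limit $\beta\to0$, $K\to\infty$. The disturbance steps from $-3/4$ to $3/4$ at time $0$, and normalized supply moves from $-1/2$ toward $1/2$. Table I compares this response with that of the same template under last-price forecasts. The entries follow from the formulas in the proof.

**Table I.** Normalized supply after a step disturbance.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | RVR |
|---|---|---|---|---|---|---|---|---|---|---|
| Last price | 1 | .25 | .63 | .44 | .53 | .48 | .51 | .50 | .50 | 2 |
| Lags 1 and 5 | 1 | .25 | 1 | .25 | 1 | .25 | .63 | .25 | .63 | 6 |

Both responses take the same values, but the second makes each swing five times. With five-minute clearing, a memory just under one day ($n=287$) and $\theta=0.1$, the worst-case RVR is about $32.9$, compared with $1.11$ for last-price forecasts.

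## VII. Conclusions and Future Work

For ex-post pricing with averaging predictors of odd memory $n$ and MRPE at most $\theta<1$, the worst-case volatility ratio is exactly $1+n\theta/(1-\theta)$. Among shared linear predictors, precisely the real-rooted ones retain the factor $1/(1-\theta)$ in all markets and under all delays. With quadratic cost, additive disturbances, $\theta\le1/2$ and heterogeneous moving averages, the governing parameter is $\theta^2n$.

Two gaps remain. For even $n$, Theorem 1 determines the worst case only to within the additive term $\theta/(1-\theta)$. The logarithmic factors in (8) also do not match. It would further be useful to treat predictors with negative weights, random disturbances, and transmission constraints.
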